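# The Least Possible Variance of Zero-Order Stochastic Approximation under Multiplicative and Additive Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **A convex function of $q$ variables is to be minimized to accuracy $\eta$ from $N$ values corrupted by multiplicative and additive noise. We determine how small the variance of the estimate can be over all algorithms. For every convex domain and large $N$, it is $\sigma^2\Gamma^2/(\eta^2N)$ up to a factor $O(\log^3 2q)$. Here $\sigma$ is the noise level at the minimum, and $\Gamma$ is the supremum of $\varepsilon$ times the $\varepsilon$-entropy of the domain. For the unit $\ell_p$ ball there is no logarithmic gap, and the order is $\sigma^2q^{3-2/p}/(\eta^2N)$. No smoothness is assumed. We also give a simultaneous perturbation method with a fixed step size that works with polynomially many measurements and operations. Its variance is optimal up to one logarithm on the Euclidean ball, on the cube, and for strongly convex functions of any condition number.**

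## I. Introduction

Finite difference stochastic approximation [1] and simultaneous perturbation stochastic approximation (SPSA) [2], [3] minimize a function from its noisy values. They are usually judged by their error. Vakhitov [4] compared them for fixed step sizes and multiplicative noise, and argued that the variance $E\|\hat\theta-E\hat\theta\|^2$ should be bounded separately. The variance measures how much two runs on the same problem disagree.

The bounds of [4] concern two particular methods on smooth strongly convex functions. For a fixed trial step they stay positive as the step size tends to zero. This leaves open what variance an accurate method can achieve, and which method achieves it. We answer this question for all bounded convex functions on an arbitrary convex body.

Variance at a prescribed accuracy was later studied, under the name reproducibility, by Ahn et al. [5] and Zhang et al. [6]. Their methods observe inexact gradients, and the rates in [5] involve neither the dimension nor the shape of the domain. For noisy function values, the literature treats the error [7], [8], [9]. Error bounds say nothing about the variance of a method on a merely convex function. Under the assumptions of [4] they give only the order $N^{-1/2}$. For small $\eta$, the recent work [10] places the number of measurements needed for accuracy alone between $q^{5/2}/\eta^2$ and $q^{2+1/\sqrt2}/\eta^2$, up to logarithms, on every convex body. The variance turns out to depend strongly on the body. We know of no earlier minimax bound for it with noisy values.

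Several of our tools come from elsewhere. The lower bound uses an information inequality, as do bias–variance bounds in statistics [11]. The first algorithm uses the recursion of the Parisi formula for spin glasses [12]. With a single temperature, this recursion is a discrete form of stochastic localization [13], and its accuracy bound is that of simulated annealing [14]. The critical radii in our analysis resemble those of constrained least squares [15].

The second algorithm minimizes the objective of Gaussian variational inference [16], which also underlies entropy-regularized evolution strategies [17]. Its local geometry is studied in [18]. We combine it with the convex extension of [19] and with averaging of iterates [20]. The new steps are a temperature that grows as the $2/3$ power of the spatial scale, and a variance bound for the Gaussian method that is logarithmic in the condition number.

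## II. Problem statement

An algorithm chooses points $x_1,\dots,x_N\in\Omega$, adaptively and possibly at random, and observes
$$y_n=w_nf(x_n)+v_n .$$
It returns $\hat\theta\in\Omega$. We write $\operatorname{Var}\hat\theta=E\|\hat\theta-E\hat\theta\|^2$. Norms are Euclidean for vectors and Frobenius for matrices. The letters $c,C$, with or without indices, denote positive absolute constants, and $Z$ is a standard Gaussian vector in $\mathbb R^q$.

**Assumption 1.** $\Omega\subset\mathbb R^q$ is a convex body of diameter $D$. We translate and rescale it to contain the unit ball centered at $0$.

**Assumption 2.** $f:\Omega\to[0,1]$ is convex and measurable, and $\inf f\le f_*$ for a known $f_*\in[0,1/2]$.

**Assumption 3.** The sequences $(w_n)$ and $(v_n)$ are i.i.d. and mutually independent, with
$$Ew_n=1,\quad Ev_n=0,\quad \operatorname{Var}w_n\le\sigma_w^2,\quad \operatorname{Var}v_n\le\sigma_v^2,\quad Ew_n^4+Ev_n^4\le\sigma_4^4 .$$
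The bound $\sigma_4$ is large enough to admit a gamma law of variance $\sigma_w^2$ for $w_n$ and a Gaussian law of variance $\sigma_v^2$ for $v_n$.

**Assumption 4.** The accuracy $\eta\in(0,1]$ is small compared with the noise at the minimum:
$$(1+\sigma_w^2)\sqrt\eta\le\sigma^2,\qquad \sigma^2:=\sigma_w^2f_*^2+\sigma_v^2 .$$

An algorithm is *$\eta$-accurate* if $Ef(\hat\theta)-\inf f\le\eta$ for every admissible function and noise. Define
$$V_N=\inf_{\eta\text{-accurate algorithms}}\ \sup_{f,\ \text{noise}}\operatorname{Var}\hat\theta ,$$
with $\inf\emptyset=\infty$. Let $V_N^\mu$ be the same quantity when only $\mu$-strongly convex functions are admitted.

Let $H(\varepsilon)$ be the logarithm of the least number of $\varepsilon$-balls with centers in $\Omega$ that cover $\Omega$. Put
$$h_i=2^iH(2^i)\quad(i\in\mathbb Z),\qquad \Gamma_\infty=\max_i h_i,\qquad \Gamma_{2/3}=\Big(\sum_i h_i^{2/3}\Big)^{3/2}.$$
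We have $H(\varepsilon)=0$ for $\varepsilon\ge D$ and $H(\varepsilon)\ge\log2$ for $\varepsilon<D/2$. Also $H(\varepsilon)\le q\log(3D/\varepsilon)$ for $\varepsilon\le D$. Hence
$$\Gamma_\infty\ge cD,\qquad h_i\le Cq\sqrt{2^iD}. \tag{1}$$
The scales $2^i\le D/q^2$ therefore contribute at most $CD^{2/3}$ to $\sum h_i^{2/3}$. There are $O(\log 2q)$ other nonzero terms, so
$$\Gamma_\infty^2\le\Gamma_{2/3}^2\le C\,\Gamma_\infty^2\log^3(2q). \tag{2}$$

## III. Algorithms

Put $\delta=\eta/8$ and $\Omega'=(1-\delta)\Omega$. Convexity gives $\min_{\Omega'}f\le\inf f+\delta$. Every point of $\Omega'$ is the center of a $\delta$-ball contained in $\Omega$, so
$$f(x)\le f(x')+\|x-x'\|/\delta\qquad(x\in\Omega,\ x'\in\Omega'). \tag{3}$$

### A. Cascade of temperatures

For parameters $s_1,\lambda>0$ and $j=1,\dots,J$, set
$$s_j=2^{j-1}s_1,\qquad \tau_j=\lambda s_j^{2/3},\qquad \Delta_j=s_j^2/\tau_j,\qquad u_j=\Delta_1+\dots+\Delta_j .$$
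Informally, a direction of width $s$ explored at temperature $\tau$ costs $\tau$ in accuracy and $s^2/\tau^2$ in variance. The exponent $2/3$ balances these costs.

For a bounded measurable $g$ on $\Omega'$, let $F_0=g$ on $\Omega'$ and $F_0=+\infty$ elsewhere. Define
$$F_j(y)=-\tau_j\log E\exp\{-F_{j-1}(y+s_jZ)/\tau_j\}. \tag{4}$$
Run a Markov chain downward from $Y_J=0$. Given $Y_j=y$, the point $Y_{j-1}$ has density $\exp\{(F_j(y)-F_{j-1}(\cdot))/\tau_j\}$ with respect to $\mathcal N(y,s_j^2I)$. The chain ends at $X=Y_0\in\Omega'$. Put
$$M_j(y)=E_g[X\mid Y_j=y],\qquad T(g)=E_gX,\qquad \xi=\sum_{j=1}^J\frac{M_{j-1}(Y_{j-1})-M_j(Y_j)}{\tau_j}.$$

Partition $\Omega'$ into finitely many small cells of positive volume, and choose a point $x_a$ in each cell $a$. Identify a vector $g=(g_a)$ with the corresponding step function. Let $p_a(g)$ be the probability that $X$ lies in cell $a$, and let $d_a(g)=\sigma^2+\sigma_w^2g_a^2$. The algorithm has three steps.

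1. Divide $\lfloor N/3\rfloor$ measurements evenly among the points $x_a$. Let $\hat g_a$ be the sample means, clipped to $[0,1]$.
2. Take $n_a=\big\lceil \tfrac N3\,p_a(\hat g)d_a(\hat g)\big/\sum_bp_b(\hat g)d_b(\hat g)\big\rceil$ new measurements at $x_a$. Let $\bar y_a$ be their mean.
3. Return the projection onto $\Omega'$ of
$$T(\hat g)+\sum_a\partial_aT(\hat g)\,(\bar y_a-\hat g_a). \tag{5}$$

### B. Simultaneous perturbation with a fixed step size and adapted shape

Suppose $f$ is $\mu$-strongly convex, where $\mu\ge0$ may be zero. For a large constant $C_0$, set
$$\nu=\mu+\frac{\delta}{D^2},\quad \tau=\frac\delta q,\quad \Lambda=\frac{C_0D^7}{\eta},\quad \beta=\frac{\delta}{8\Lambda\sqrt q},\quad L=\nu+\frac{4\Lambda}\beta .$$
Let $t(x)=\min\{t\ge1:x/t\in\Omega'\}$, and define the known function
$$k(x)=\Lambda(t(x)-1)+\frac\mu2\|x\|^2\Big(1-\frac1{t(x)}\Big)+\frac{\delta}{2D^2}\|x\|^2 .$$
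The state $z=(m,A)$ consists of a point and a symmetric matrix. It is kept in
$$\mathcal K=\big\{\|m\|\le3D,\ \ \tfrac12\sqrt{\tau/L}\,I\preceq A\preceq2\sqrt{\tau/\nu}\,I\big\}.$$

At state $z$, draw $X=m+AZ+\beta Z'$, where $Z'$ is an independent copy of $Z$. Take a measurement $y$ at $X/t(X)$ and put $y^+=t(X)y$. Repeat with fresh Gaussian vectors to obtain $y^-$. With $\operatorname{sym}B=(B+B^T)/2$, let
$$\psi_A(Z)=\big(A^{-1}Z,\ \operatorname{sym}(A^{-1}ZZ^T)-A^{-1}\big),$$
$$G=(y^+-y^-)\,\psi_A(Z)+\hat k-(0,\tau A^{-1}).$$
Here $\hat k$ is an average of independent simulated copies of $k(X)\psi_A(Z)$, enough to make $\operatorname{Var}\hat k\le\sigma^2\nu/\tau$ on $\mathcal K$. It requires no measurements.

Let $K=\lfloor N/4\rfloor$ and $\alpha=K^{-2/3}$. Starting anywhere in $\mathcal K$, compute
$$z_{n+1}=\Pi_{\mathcal K}(z_n-\alpha G_n),\qquad \hat\theta=\Pi_\Omega\Big(\frac1K\sum_{n=K}^{2K-1}m_n\Big), \tag{6}$$
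where $\Pi$ denotes Euclidean projection.

## IV. Convergence and Variance

Put $\omega(r)=\int_0^r\sqrt{H(\varepsilon)}\,d\varepsilon$. We use the following standard facts.

- **(F1)** (Sudakov; see [21].) If a compact set needs at least $e^k$ balls of radius $\varepsilon$ centered in it for a cover, then $E\sup\langle Z,x\rangle\ge c\varepsilon\sqrt k$, the supremum being over the set.
- **(F2)** (Dudley; see [21, §2.2].) If $Ee^{\langle v,G\rangle}\le e^{\|v\|^2/2}$ for all $v$, then $\sup\{\langle G,x-x'\rangle: x,x'\in\Omega,\ \|x-x'\|\le r\}$ has $L^2$ norm at most $C\omega(r)$.
- **(F3)** Convolution preserves log-concavity. If $Y$ has density proportional to $e^{-U}$ and $U$ is $s^{-2}$-strongly convex, then $\operatorname{Var}\varphi(Y)\le s^2E\|\nabla\varphi(Y)\|^2$ [22]. If also $\nabla^2U\preceq bI$ on $\mathbb R^q$, then $\operatorname{Cov}Y\succeq I/b$ (Cramér–Rao).
- **(F4)** For symmetric $q\times q$ matrices $R_i$, we have $E\operatorname{tr}\exp\big(\sum_iZ_iR_i-\frac12\sum_iR_i^2\big)\le q$. This is Lieb's theorem in the form of [23, Corollary 3.3], applied to one $Z_i$ at a time.
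- **(F5)** (Hypercontractivity.) The $L^4$ norm of a quadratic polynomial of $Z$ is at most three times its $L^2$ norm.

**Lemma 1. Information inequality.** Let $f_\theta\ge f_*$ be admissible functions indexed by an open subset of $\mathbb R^q$. Suppose they are continuously differentiable in $\theta$, with $\|\nabla_\theta f_\theta(x)\|\le\ell$. There is an admissible noise such that, for every algorithm, the map $m(\theta)=E_\theta\hat\theta$ has a bounded continuous derivative and
$$\operatorname{Var}_\theta\hat\theta\ge\frac{\sigma^2(\operatorname{div}m(\theta))^2}{2N\ell^2}.$$

*Proof.* If $\sigma_v^2\ge\sigma^2/2$, take $w_n=1$ and Gaussian $v_n$ of variance $\sigma_v^2$. Otherwise take $v_n=0$ and gamma $w_n$ of variance $\sigma_w^2$. The Fisher information of one measurement about its mean $a\ge f_*$ is $\sigma_v^{-2}$ in the first case and $(\sigma_wa)^{-2}$ in the second. Both are at most $2/\sigma^2$.

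The query points are functions of the random seed and the earlier measurements. So the score $S$ of the whole record is a sum of $N$ martingale differences, and $E\|S\|^2\le2N\ell^2/\sigma^2$. The output is bounded, and in both families the derivative of the likelihood is locally dominated. Differentiating under the integral gives $\nabla m=E(\hat\theta-m)S^T$. Take the trace and apply the Cauchy–Schwarz inequality. QED

**Theorem 1. Lower bound on the variance of every algorithm.** The following hold for every $N$.

(a) If $\eta\le c/q^2$, then
$$V_N\ge c\,\frac{\sigma^2\Gamma_\infty^2}{\eta^2N}.$$

(b) If $8\eta<\mu\le1/(3D^2)$, then
$$V_N^\mu\ge c\,\frac{\sigma^2q^2}{\mu\eta N}.$$
This remains true if only functions with $3\mu$-Lipschitz gradient are admitted.

*Proof.* (a) Let $\varepsilon=2^i$ attain the maximum of $h_i$, and put $k=H(\varepsilon)$, so that $\Gamma_\infty=\varepsilon k$. By (1), $\varepsilon\ge cD/q^2$. Maximality gives $H(2\varepsilon)\le k/2$, and $H(r)\le2\varepsilon k/r$ for all $r>0$. In particular,
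$$\omega(r)\le3\sqrt{\varepsilon kr}. \tag{7}$$

Some ball of a minimal $2\varepsilon$-cover, with center $x_0$, meets $\Omega$ in a set $\Omega_0$ that needs at least $e^{k/2}$ balls of radius $\varepsilon$. By (F1),
$$E\sup_{x\in\Omega_0}\langle Z,x-x_0\rangle\ge c_1\varepsilon\sqrt k .$$
Let $s=4\varepsilon/(c_1\sqrt k)$ and $\Theta=x_0+sZ$. The point $\Pi_\Omega\Theta$ maximizes $\langle Z,x-x_0\rangle-\|x-x_0\|^2/(2s)$ over $\Omega$. Therefore
$$E\langle Z,\Pi_\Omega\Theta\rangle\ge c_1\varepsilon\sqrt k-2\varepsilon^2/s=\tfrac12c_1\varepsilon\sqrt k. \tag{8}$$

Let $r=c_2\varepsilon$, with $c_2$ chosen below. Mollifying $\Pi_\Omega$ gives a smooth $1$-Lipschitz map $P:\mathbb R^q\to\Omega$ within distance $r$ of it everywhere. Define
$$f_\theta(x)=f_*+\frac\eta r\Big(\sqrt{\|x-P(\theta)\|^2+r^2}-r\Big).$$
These functions are convex and have minimum $f_*$. They are at most $1/2+\eta D/r\le1$ by the condition on $\eta$. Lemma 1 applies with $\ell=\eta/r$.

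For an $\eta$-accurate algorithm, Jensen's inequality gives $f_\theta(m(\theta))\le f_*+\eta$. Hence $\|m(\theta)-\Pi_\Omega\theta\|\le3r$. Both points lie in $\Omega$, so (F2) and (7) give
$$E\langle Z,\Pi_\Omega\Theta-m(\Theta)\rangle\le C\omega(3r)\le\tfrac14c_1\varepsilon\sqrt k$$
when $c_2$ is small. By (8) and Gaussian integration by parts,
$$E\operatorname{div}m(\Theta)=s^{-1}E\langle Z,m(\Theta)\rangle\ge c_1^2k/16 .$$
At some $\theta$, Lemma 1 now gives $\operatorname{Var}_\theta\hat\theta\ge c\sigma^2k^2r^2/(\eta^2N)$. Since $kr=c_2\Gamma_\infty$, this proves (a).

(b) Let $a=\sqrt{8\eta/\mu}<1$. Fix a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\|\theta\|<\min(2a,1)$, put
$$f_\theta(x)=f_*+\mu\Big(\|x\|^2-2\langle\theta,x\rangle\,\chi\big(\|x\|/(C_1a)\big)+\|\theta\|^2\Big).$$
The middle term contributes at most $C\mu/C_1$ to the operator norm of the Hessian. For large $C_1$ the Hessian therefore lies between $\mu I$ and $3\mu I$, and the minimum $f_*$ is attained at $\theta$. Also $f_\theta\le f_*+3\mu D^2/2\le1$ on $\Omega$. Lemma 1 applies with $\ell=C\mu a$.

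Accuracy and strong convexity give $\|m(\theta)-\theta\|\le a/2$. Thus $\langle m(\theta),\theta\rangle\ge a^2/2$ on the sphere $\|\theta\|=a$. By the divergence theorem, the mean of $\operatorname{div}m$ over the enclosed ball is at least $q/2$. Lemma 1 gives (b). QED

**Theorem 2. Variance of the cascade on every convex body.** The parameters of algorithm (5) can be chosen independently of $N$ so that it is $\eta$-accurate for all large $N$ and
$$\limsup_{N\to\infty}\,N\sup_{f,\ \text{noise}}\operatorname{Var}\hat\theta\le C\,\frac{\sigma^2\Gamma_{2/3}^2}{\eta^2}.$$
Consequently, for $\eta\le c/q^2$ and all large $N$,
$$c\,\Gamma_\infty^2\ \le\ \frac{\eta^2N}{\sigma^2}\,V_N\ \le\ C\,\Gamma_{2/3}^2\ \le\ C'\,\Gamma_\infty^2\log^3(2q).$$

*Proof.* In Steps 1–4 we take $g=f$.

*Step 1. Structure of the chain.* By (F3), all $F_j$ are convex. They are finite and smooth for $j\ge1$. Condition on $Y_j=y$ and write $Y=Y_{j-1}$. Its density is proportional to $e^{-U}$, where
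$$U(x)=F_{j-1}(x)/\tau_j+\|x-y\|^2/(2s_j^2).$$
Differentiating (4) gives
$$\nabla F_j(y)=\frac{y-EY}{\Delta_j},\qquad \nabla^2F_j(y)=\frac{I-s_j^{-2}\operatorname{Cov}Y}{\Delta_j}. \tag{9}$$

We claim that $\nabla^2F_j\preceq I/u_j$. For $j=1$ this follows from (9). If it holds for $j-1\ge1$, then
$$s_j^{-2}I\preceq\nabla^2U\preceq\frac{u_j}{u_{j-1}}s_j^{-2}I\preceq4s_j^{-2}I, \tag{10}$$
because $u_j/u_{j-1}\le1+2^{4/3}$. By (F3), $\operatorname{Cov}Y\succeq s_j^2(u_{j-1}/u_j)I$, and (9) proves the claim for $j$.

For $j\ge2$, the identity $E\nabla U(Y)=0$ reads $E\nabla F_{j-1}(Y)=\nabla F_j(y)$. Together with (9), induction gives
$$M_j(y)=y-u_j\nabla F_j(y),\qquad 0\preceq\nabla M_j\preceq I\qquad(j\ge1). \tag{11}$$

*Step 2. Effective dimension of one level.* Keep the same conditioning, with $j\ge2$. Put
$$V=M_{j-1}(Y)-M_j(y),\qquad b=E\operatorname{div}M_{j-1}(Y).$$
Then $EV=0$. Integration by parts gives $b=E\langle V,\nabla U(Y)\rangle$. By (F3) and (11),
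$$E\|V\|^2\le s_j^2E\|\nabla M_{j-1}(Y)\|^2\le s_j^2b .$$

By (10), $U(x-v)\le U(x)-\langle v,\nabla U(x)\rangle+2\|v\|^2/s_j^2$. Integrating $e^{-U(x-v)}$ over $x$ gives $Ee^{\langle v,\nabla U(Y)\rangle}\le e^{2\|v\|^2/s_j^2}$. So (F2) applies to $(s_j/2)\nabla U(Y)$.

Suppose $b>0$ and let $r=s_j\sqrt b$. Since $\Omega$ is convex, $V/\max(1,\|V\|/r)$ is a difference of two points of $\Omega$ and has length at most $r$. Moreover, $E\max(1,\|V\|/r)^2\le2$. The Cauchy–Schwarz inequality and (F2) give $b\le C_2\omega(r)/s_j$, that is, $r^2\le C_2s_j\omega(r)$.

The function $\omega$ is concave and $\omega(0)=0$, so $r^2/\omega(r)$ increases from $0$ to $\infty$. Let $r_j$ be the positive solution of $r_j^2=C_2s_j\omega(r_j)$. We have proved, for every $y$,
$$E\|V\|^2\le s_j^2b\le r_j^2. \tag{12}$$

*Step 3. Summation over levels.* By the definition of $r_j$,
$$r_j^2s_j^{-4/3}=C_2^{4/3}\big(\omega(r_j)/\sqrt{r_j}\big)^{4/3}.$$
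Also $r_{j+1}^2\ge2r_j^2$, so each interval $(2^{i-1},2^i]$ contains at most two of the $r_j$. Since $H$ is nonincreasing,
$$2^{-i/2}\omega(2^i)\le\sum_{l<i}2^{-(i-l)/2}\sqrt{h_l}.$$
Young's convolution inequality in $\ell_{4/3}$ gives $\sum_jr_j^2s_j^{-4/3}\le C\sum_lh_l^{2/3}$, for any $s_1$ and $J$. Choose $s_1$ small and then $J$ large, so that
$$\Sigma:=qs_1^{2/3}+\sum_{j=2}^Jr_j^2s_j^{-4/3}+D^2s_J^{-4/3}\le C\,\Gamma_{2/3}^{2/3}.$$
The number $\Sigma$ does not depend on $\lambda$. Set $\lambda=\delta/\Sigma$.

The terms of $\xi$ are orthogonal martingale differences. For $j\ge2$ use (12), and for $j=1$ use the bound $E\|X-M_1(Y_1)\|^2\le qs_1^2$ from (F3). This gives
$$E_f\|\xi\|^2\le\Sigma/\lambda^2=\Sigma^3/\delta^2\le C\,\Gamma_{2/3}^2/\eta^2. \tag{13}$$

*Step 4. Accuracy.* Let $x_*$ minimize $f$ on $\Omega'$, and put
$$a_j=E\langle\nabla F_j(Y_j),M_j(Y_j)-x_*\rangle .$$
Condition on $Y_1=y$. The field $(x-x_*)e^{-U(x)}$ has nonnegative flux out of $\Omega'$, so $E\langle\nabla U(X),X-x_*\rangle\le q$. By convexity of $f$ and (9),
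$$Ef(X)-f(x_*)\le q\tau_1-\frac{E\langle X-y,X-x_*\rangle}{\Delta_1}\le q\tau_1+\langle\nabla F_1(y),M_1(y)-x_*\rangle .$$
In the last step we dropped the conditional variance of $X$. Averaging over $Y_1$ gives $Ef(X)-f(x_*)\le q\tau_1+a_1$.

For $j\ge2$, the difference $a_{j-1}-a_j$ is the mean over $Y_j=y$ of
$$E\langle\nabla F_{j-1}(Y),V\rangle=\tau_jb-\Delta_j^{-1}E\langle Y-y,V\rangle .$$
The map $M_{j-1}$ is monotone by (11), so $E\langle Y-y,V\rangle\ge0$. By (12), $a_{j-1}-a_j\le\lambda r_j^2s_j^{-4/3}$. Finally, (11) and $Y_J=0$ give $a_J\le D^2/u_J\le\lambda D^2s_J^{-4/3}$. Adding these bounds,
$$E_ff(X)\le f(x_*)+\lambda\Sigma\le\inf f+\eta/4. \tag{14}$$

*Step 5. Derivative of $T$.* Now let $g$ and $\varphi$ be arbitrary bounded measurable functions. By induction in (4), the derivative of $F_j(y)$ in the direction $\varphi$ is $\varphi_j(y)=E_g[\varphi(X)\mid Y_j=y]$. The derivative of the log-density of the path is therefore
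$$-\sum_j\big(\varphi_{j-1}(Y_{j-1})-\varphi_j(Y_j)\big)/\tau_j .$$
Conditional expectations are self-adjoint, so
$$T'(g)\varphi=-E_g[\varphi(X)\,\xi]. \tag{15}$$
The same calculation shows that each transition log-density is Lipschitz in $g$ for the supremum norm, uniformly in its arguments. Since $X$ is bounded, $M_j$ and $\xi$ are bounded and uniformly Lipschitz in $g$. Hence $T'(g)$, $E_g\|\xi\|^2$ and $E_gf(X)$ are Lipschitz in $g$, with constants independent of $f$.

*Step 6. The estimator.* Let $\bar f$ be the step function with values $f(x_a)$. By (3), it tends to $f$ uniformly over the class as the cells shrink. By (13), (14) and Step 5, we can fix a partition such that, for every admissible $f$,
$$E_{\bar f}\|\xi\|^2\le C\,\Gamma_{2/3}^2/\eta^2,\qquad \max\{E_{\bar f}f(X),\,E_{\bar f}\bar f(X)\}\le\inf f+\eta/2 .$$
Jensen's inequality gives $f(T(\bar f))\le\inf f+\eta/2$. Since $0\le\bar f-\inf f\le1$, we also have $E_{\bar f}\bar f(X)^2\le2f_*^2+\eta$. By Assumption 4, $\sum_ap_a(\bar f)d_a(\bar f)\le4\sigma^2$.

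The first stage gives $E\|\hat g-\bar f\|_\infty^4=O(N^{-2})$. Given $\hat g$, the mean of (5) is
$$T(\hat g)+T'(\hat g)(\bar f-\hat g)=T(\bar f)+O(\|\hat g-\bar f\|_\infty^2).$$
A measurement at $x_a$ has variance at most $d_a(\bar f)$. So $N$ times the conditional variance of (5) is at most
$$3\Big(\sum_ap_a(\hat g)d_a(\hat g)\Big)\sum_a\frac{\|\partial_aT(\hat g)\|^2}{p_a(\hat g)}\,\frac{d_a(\bar f)}{d_a(\hat g)} .$$
This is a continuous function of $(\hat g,\bar f)$ on a compact cube. Its expectation tends, uniformly in $f$ and the noise, to its value at $\hat g=\bar f$. By (15) and Cauchy–Schwarz, $\sum_a\|\partial_aT\|^2/p_a\le E\|\xi\|^2$. Thus, uniformly,
$$N\,E\|\hat\theta-T(\bar f)\|^2\le12\sigma^2E_{\bar f}\|\xi\|^2+o(1).$$
This bounds the variance. With (3), it also gives $\eta$-accuracy for large $N$. The last assertion follows from Theorem 1 and (2). QED

The cascade uses exponentially many cells, whereas algorithm (6) has only $O(q^2)$ unknowns. The difficulty in analyzing (6) is that noise in the estimated shape $A$ moves the point $m$. The next lemma shows that this effect, summed over all directions, costs only a logarithm.

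**Lemma 2. Sensitivity of the Gaussian mean.** Let $F$ be smooth, with $\nu I\preceq\nabla^2F\preceq LI$, and let $\kappa=L/\nu$. On pairs $(m,A)$ with $A\succ0$, the function
$$\Phi(m,A)=EF(m+AZ)-\tau\log\det A$$
is $\nu$-strongly convex. Its minimizer $z_*=(m_*,A_*)$ satisfies
$$\sqrt{\tau/L}\,I\preceq A_*\preceq\sqrt{\tau/\nu}\,I,\qquad EF(m_*+A_*Z)\le\min F+q\tau .$$
With $Q=\nabla^2\Phi(z_*)$ and $\zeta_i=Q^{-1}(e_i,0)$,
$$\sum_{i=1}^qE\langle\psi_{A_*}(Z),\zeta_i\rangle^2\le\frac{2q+4q\log\kappa}{\nu\tau}. \tag{16}$$

*Proof.* Strong convexity follows from $E\|u+BZ\|^2=\|u\|^2+\|B\|^2$ and the convexity of $-\log\det$. A minimizer exists because $\Phi$ is coercive and tends to infinity as $A$ becomes singular.

Write $A=A_*$, $X_*=m_*+AZ$ and $S=E\nabla^2F(X_*)$. Stationarity means $E\nabla F(X_*)=0$ and $\operatorname{sym}(SA)=\tau A^{-1}$. The unique solution of the second equation is $S=\tau A^{-2}$, which gives the bounds on $A$. If $x_*$ minimizes $F$, then
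$$EF(X_*)-F(x_*)\le E\langle\nabla F(X_*),X_*-x_*\rangle=\operatorname{tr}(ASA)=q\tau .$$

Put $W=\tau^{-1}A\nabla^2F(X_*)A$. Then $EW=I$ and $0\prec W\preceq\kappa I$. Let $R_i=E[Z_iW]$ and $Y=\sum_iZ_iR_i-\frac12\sum_iR_i^2$. Klein's inequality states that
$$\operatorname{tr}(WY)\le\operatorname{tr}(W\log W-W+e^Y).$$
The left side has expectation $\frac12\sum_i\|R_i\|^2$. By (F4), we obtain a matrix form of the Gaussian level-one inequality:
$$\sum_i\|R_i\|^2\le2E\operatorname{tr}(W\log W)\le2q\log\kappa .$$
For symmetric $P$, define $\mathcal RP=E[WPZ]=\sum_iR_iPe_i$. The squared Hilbert–Schmidt norm of $\mathcal R$ is then at most $2q\log\kappa$.

For a direction $\zeta=(u,B)$, put $p=A^{-1}u$ and $P=\operatorname{sym}(A^{-1}B)$. Then $\langle\psi_A(Z),\zeta\rangle=\langle p,Z\rangle+Z^TPZ-\operatorname{tr}P$, so
$$E\langle\psi_A(Z),\zeta\rangle^2=\|p\|^2+2\|P\|^2. \tag{17}$$

The function $\Phi$ depends only on the mean and covariance of the Gaussian law. The laws of $m_*+su+(A+sB)Z$ and $m_*+su+A(I+sP)Z$ have the same first derivatives of mean and covariance at $s=0$, since $2APA=AB+BA$. As $z_*$ is a critical point, we may compute the Hessian along the second curve:
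$$\tau^{-1}\langle\zeta,Q\zeta\rangle=E(p+PZ)^TW(p+PZ)+\|P\|^2\ge\|p+\mathcal RP\|^2+\|P\|^2. \tag{18}$$
The inequality follows by expanding $E(V-EWV)^TW(V-EWV)\ge0$ with $V=p+PZ$, using $EW=I$.

For $\zeta=Q^{-1}(v,0)$ we have $\langle\zeta,Q\zeta\rangle\le\|v\|^2/\nu$. By (18), the linear map $v\mapsto P$ has operator norm at most $(\nu\tau)^{-1/2}$. Let $(p_i,P_i)$ correspond to $\zeta_i$. Then
$$\sum_i\|\mathcal RP_i\|^2\le\frac{2q\log\kappa}{\nu\tau}.$$
Using (18) once more,
$$\|p_i\|^2+2\|P_i\|^2\le2\big(\|p_i+\mathcal RP_i\|^2+\|P_i\|^2\big)+2\|\mathcal RP_i\|^2\le\frac2{\nu\tau}+2\|\mathcal RP_i\|^2 .$$
Summing over $i$ and using (17) proves (16). QED

**Theorem 3. Variance with a fixed step size and a polynomial budget.** There is a threshold $N_0$, polynomial in $q,D,1/\eta,\sigma_4$, with the following property. For all $N\ge N_0$, algorithm (6) is $\eta$-accurate on the $\mu$-strongly convex admissible functions, $\mu\ge0$, and
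$$\operatorname{Var}\hat\theta\le C\,\frac{\sigma^2q^2}{\eta N}\,\min\Big\{\frac1\mu,\frac{D^2}\eta\Big\}\log\frac{qD}\eta .$$
Each iteration uses two measurements, and polynomially many arithmetic operations and evaluations of $t(\cdot)$.

*Proof.* In this proof, $O(\cdot)$ hides factors polynomial in $q,D,1/\eta,\sigma_4$. Note that $1/\sigma\le\eta^{-1/4}$ by Assumption 4.

*Step 1. Extension.* Let $e(x)=t(x)f(x/t(x))+k(x)$. Strong convexity and $0\le f\le1$ imply $\mu D^2\le8$. So $g=f-\frac\mu2\|\cdot\|^2$ is convex with values in $[-4,1]$.

The function $(x,t)\mapsto tg(x/t)+\Lambda(t-1)$ is jointly convex on the convex set $\{t\ge t(x)\}$. With $y=x/t\in\Omega'$, its one-sided derivatives in $t$ have the form $g(y)-\langle\nabla g(y),y\rangle+\Lambda$, where $\nabla g(y)$ is a subgradient. Comparing $y$ with $y/(1-\delta)\in\Omega$ gives $\langle\nabla g(y),y\rangle\le5/\delta$. These derivatives are therefore positive, and the minimum over $t$ is attained at $t(x)$.

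That minimum equals $e(x)-\frac\nu2\|x\|^2$, which is thus convex. It is at most $(\Lambda+1)(1+2\|x\|)$, and hence is $4\Lambda$-Lipschitz. It follows that $F(x)=Ee(x+\beta Z')$ satisfies $\nu I\preceq\nabla^2F\preceq LI$ and $F\le e+\delta$. Also $1+\log\kappa\le C\log(qD/\eta)$ and $\min e\le\inf f+3\delta/2$.

Apply Lemma 2 to $F$. For $X=m_*+A_*Z+\beta Z'$ it gives
$$Ee(X)\le\inf f+\eta/2. \tag{19}$$
The vector $\psi_A(Z)$ is the score of $\mathcal N(m,A^2)$ with respect to $(m,A)$. Hence $E[G\mid z]=\nabla\Phi(z)$.

*Step 2. Noise at the minimizer.* Write $t=t(X)$ and $\gamma=tf(X/t)-\inf f$, so that $0\le\gamma\le t$. By (19),
$$E\gamma+\Lambda E(t-1)\le\eta/2 .$$
Since $t(\cdot)$ is convex, $t(m_*)\le1+\eta/\Lambda$, and so $\|m_*\|\le2D$. With Lemma 2, this shows that $z_*$ is interior to $\mathcal K$, at a distance $\rho$ from the boundary with $1/\rho=O(1)$.

Next, $A_*\preceq Dq^{-1/2}I$ and $t\le1+2\|X\|$ give $Et^7\le CD^7$. For large $C_0$,
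$$E(t-1)^4\le\big(E(t-1)\,Et^7\big)^{1/2}\le\eta .$$
Because $\gamma\le\min(\gamma,1)+(t-1)$, it follows that $E\gamma^4\le C\eta$.

Given the Gaussian vectors, $y^+-\inf f$ has second moment at most
$$\gamma^2+2\sigma_w^2(f_*^2+\gamma^2)+t^2\sigma_v^2 .$$
By Assumption 4, this random variable has $L^2$ norm at most $C\sigma^2$. The same holds for $y^-$. Define
$$\Psi(z)=\sum_iE\big[(y^+-y^-)^2\langle\psi_A(Z),\zeta_i\rangle^2\mid z\big].$$
The Cauchy–Schwarz inequality, (F5) and (16) give
$$\Psi(z_*)\le C\sigma^2q(1+\log\kappa)/(\nu\tau). \tag{20}$$
Since $\hat k$ is drawn independently and $Q\succeq\nu I$,
$$\sum_i\operatorname{Var}\big(\langle G,\zeta_i\rangle\mid z\big)\le\Psi(z)+\sigma^2/(\nu\tau). \tag{21}$$

*Step 3. Averaging.* On $\mathcal K$, the norms of $m$, $A$ and $A^{-1}$ are $O(1)$, and $t,k,e$ are $O(1+\|x\|^2)$. Hence $E[\|G\|^4\mid z]=O(1)$, and $O(1)$ simulations suffice for $\hat k$. Differentiating the Gaussian densities under the integrals shows that $\nabla\Psi$ and the third derivatives of $\Phi$ are $O(1)$ on $\mathcal K$.

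Let $d_n=z_n-z_*$. We have $\|d_{n+1}\|\le\|d_n-\alpha G_n\|$, so
$$\|d_{n+1}\|^4\le\|d_n\|^4-4\alpha\|d_n\|^2\langle d_n,G_n\rangle+8\alpha^2\|d_n\|^2\|G_n\|^2+3\alpha^4\|G_n\|^4 .$$
Strong convexity and Young's inequality give
$$E\|d_{n+1}\|^4\le(1-2\alpha\nu)E\|d_n\|^4+O(\alpha^3).$$
Since $\alpha K=K^{1/3}$, we get $E\|d_n\|^4=O(\alpha^2)$ for all $n\ge K$, once $K$ exceeds a polynomial threshold.

Put $\epsilon_n=G_n-\nabla\Phi(z_n)$ and $b_n=\nabla\Phi(z_n)-Qd_n$. Let $\alpha\pi_n=z_{n+1}-(z_n-\alpha G_n)$ be the correction made by the projection. Then
$$Qd_n=(d_n-d_{n+1})/\alpha-\epsilon_n-b_n+\pi_n .$$
Here $\|b_n\|=O(\|d_n\|^2)$. Also $\|\pi_n\|\le\|G_n\|$, and $\pi_n=0$ unless $\|d_n\|+\alpha\|G_n\|\ge\rho$. Therefore
$$\|\pi_n\|\le\|G_n\|\big(4\|d_n\|^2/\rho^2+2\alpha\|G_n\|/\rho\big).$$
For $n\ge K$, both $b_n$ and $\pi_n$ have $L^2$ norm $O(\alpha)$. Summing over $K\le n<2K$ gives, in $L^2$,
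$$\frac1K\sum_nd_n=-\frac1K\sum_nQ^{-1}\epsilon_n+O(K^{-2/3}).$$
The $\epsilon_n$ are martingale differences, and the $i$-th coordinate of the $m$-part of $Q^{-1}\epsilon_n$ is $\langle\epsilon_n,\zeta_i\rangle$. Moreover, $E\Psi(z_n)=\Psi(z_*)+O(\sqrt\alpha)$. By (20) and (21), the average $\bar m$ in (6) satisfies
$$E\|\bar m-m_*\|^2\le\frac{C\sigma^2q(1+\log\kappa)}{\nu\tau K}+O(K^{-4/3}). \tag{22}$$
The first term dominates beyond a polynomial threshold. Since $\operatorname{Var}\hat\theta\le E\|\hat\theta-\Pi_\Omega m_*\|^2\le E\|\bar m-m_*\|^2$, substituting $\tau$ and $\nu$ proves the variance bound.

*Step 4. Accuracy.* Let $x'=m_*/t(m_*)\in\Omega'$. By Jensen's inequality and (19), $f(x')\le e(m_*)\le\inf f+\eta/2$. Also $\|m_*-x'\|\le D\eta/\Lambda$. By (3) and (22),
$$Ef(\hat\theta)\le f(x')+\big(E\|\bar m-m_*\|+D\eta/\Lambda\big)/\delta\le\inf f+\eta$$
for $N\ge N_0$. QED

## V. Examples

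Throughout this section, $\eta$ is small and $N$ is large. The bounds rescale with the domain, so we drop the normalization in Assumption 1.

**Unit $\ell_p$ balls.** Fix $1\le p\le\infty$ and let $\varepsilon_p=q^{1/2-1/p}$. The entropy estimates of [24] give $H(c\varepsilon_p)\ge q$. They also give $H(\varepsilon)\le Cq\log(2\varepsilon_p/\varepsilon)$ for $\varepsilon\le\varepsilon_p$, and $H(\varepsilon)\le Cq(\varepsilon_p/\varepsilon)^{3/2}$ for $\varepsilon\ge\varepsilon_p$. The resulting bounds on $h_i$ decay geometrically on both sides of $\varepsilon_p$. Both $\Gamma_\infty$ and $\Gamma_{2/3}$ therefore have order $q\varepsilon_p$, and
$$V_N\asymp\frac{\sigma^2q^{3-2/p}}{\eta^2N}.$$
The dimension factor is $q$ for the $\ell_1$ ball, $q^2$ for the Euclidean ball and $q^3$ for the cube. For $p\ge2$ we have $D=2\varepsilon_p$, so algorithm (6) is optimal up to one logarithm.

**Ellipsoids.** If the semi-axes are $j^{-a}$, $j=1,\dots,q$, with $a>1$, then $H(\varepsilon)=O(\varepsilon^{-1/a})$ uniformly in $q$. The least variance then has order $\sigma^2/(\eta^2N)$, with constants depending only on $a$. In contrast, accuracy alone costs at least of order $q^{5/2}/\eta^2$ measurements on every body [10].

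**Strongly convex functions.** For the smooth strongly convex functions considered in [4], Theorems 1(b) and 3 give the order $\sigma^2q^2/(\mu\eta N)$ up to one logarithm. This holds for every condition number of at least $3$, and also without any smoothness. For comparison, if the gradient is $L_f$-Lipschitz, a fixed spherical perturbation has radius of order $\sqrt{\eta/L_f}$ at accuracy $\eta$. The usual variance bound for that method is larger by the factor $L_f/\mu$.

## VI. Conclusions

The least variance of an accurate zero-order method is determined by the metric entropy of the domain. The characterization is exact up to constants for $\ell_p$ balls, and up to $\log^3(2q)$ for every convex body. Multiplicative noise enters only through its size at the minimum. On the Euclidean ball, on the cube and for strongly convex functions, a fixed step size comes within one logarithm of the optimum when the shape of the perturbation is adapted.

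We have not closed the logarithmic gap for general bodies. Theorem 2 is asymptotic, and we do not know whether its bound can be reached with polynomially many measurements on bodies such as the $\ell_1$ ball. The threshold in Theorem 3 is a polynomial of high degree, and we have not tested the algorithms numerically.
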